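# A Short Proof of Asymptotic Normality for the Robbins-Monro Estimator of Shortfall Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utility-Based Shortfall Risk is the root $s^*$ of a convex decreasing function $g$. It can be estimated by a Robbins-Monro algorithm with steps $cn^{-\gamma}$, projected onto a compact interval around $s^*$. Dunkel and Weber (2010) derived the consistency and asymptotic normality of this estimator from the general theory of Kushner and Yin. We give a short, self-contained proof of both results. Consistency requires a bounded sampling variance. Normality also requires that $g$ be differentiable and the variance continuous at $s^*$, a local moment bound of order $2+p$, and the usual lower bound on $c$ if $\gamma=1$. The proof uses no localization, auxiliary process, or martingale central limit theorem. Under the same assumptions, with $\frac12<\gamma<1$ and positive variance at $s^*$, we show that the Polyak-Ruppert average has its usual normal limit if and only if $g$ differs from its tangent at $s^*$ by $o(|s-s^*|^{1/\gamma})$. This corrects the averaging theorem of Dunkel and Weber.

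*Subject classifications:* shortfall risk; stochastic approximation; central limit theorem; Lyapunov functions; averaging.

## 1. Introduction

A simulated risk figure is of little use to a financial institution without a statement of its accuracy. For the convex risk measure Utility-Based Shortfall Risk (SR), Dunkel and Weber (2010) proposed a projected Robbins-Monro algorithm with importance sampling. Their main result is that this estimator is consistent and asymptotically normal (their Theorems 3.8 and 3.13). The proofs verify the hypotheses of three theorems of Kushner and Yin (2003), on a limiting differential equation, on tightness, and on weak convergence to a diffusion. This paper proves the result directly, under slightly weaker assumptions.

More elementary routes to such limit theorems have long been available; see Chung (1954), Sacks (1958), and Fabian (1968). The simplest one known to us, and the closest to ours, is Fabian's, of which Renlund (2011) gives a detailed one-dimensional account. To apply it here, one first proves almost sure convergence and disposes of the projection. One then

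(1) modifies the process on an event of small probability, using Egorov's theorem;

(2) introduces an auxiliary linear process and bounds its second moment;

(3) shows that the two processes are close;

(4) compares the characteristic functions of the linear process with an auxiliary sequence, whose limit is found from a Gaussian recursion.

The proof of Lelong (2013) for randomly truncated algorithms also localizes. It then unrolls the recursion and applies a central limit theorem for martingale arrays.

These proofs localize because the assumptions control the slope of $g$ only at the root. We observe that on a compact interval localization is unnecessary. For large $K$, the function
$$V(s)=(s-s^*)^2e^{K(s-s^*)^2}$$
is contracted by the mean dynamics on the *whole* interval, at nearly the rate that holds at the root. One inequality for $V$ gives both consistency and the correct order of the mean square error. The nonlinearity and the projection are then negligible in $L^1$, and the characteristic function of the actual iterate can be compared directly with that of its limit. Steps (1)–(3) disappear, as do the auxiliary objects in (4).

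Beyond elementary integration, we use two facts: a nonnegative supermartingale converges almost surely, and pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution.

Several ingredients are borrowed. The device of dividing a difference of characteristic functions by the frequency, to obtain a contraction, comes from Fabian's proof as presented by Renlund. Lyapunov functions with an exponential factor were used by Gadat and Panloup (2017) for stochastic gradient methods without strong convexity. For SR, Hegde et al. (2021) bound the mean square error by $O(1/n)$, but their condition on $c$ involves a lower bound for the slope over the entire search interval. The result of Dunkel and Weber requires a bound under a condition at the root alone.

Our estimates also cover Polyak-Ruppert averaging. Here the statement of Dunkel and Weber (their Theorem 3.16) is false without a further smoothness condition, and we identify that condition.

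Section 2 collects the facts about SR that we need. The complete proof of the main result is in §3.1. Averaging is treated in §3.2, and §4 gives the counterexample. Section 5 concludes.

## 2. Utility-Based Shortfall Risk

Let $X$ be a random variable describing a financial position. Let $l\colon\mathbb R\to\mathbb R$ be convex, nondecreasing, and nonconstant, and let $\lambda$ be an interior point of its range. The SR of $X$ is the unique zero $s^*$ of
$$g(s)=E[l(-X-s)]-\lambda;$$
see Föllmer and Schied (2004). We fix $a<s^*<b$ and suppose that $g$ is well defined and finite on $[a,b]$. The function $g$ is convex and nonincreasing. In particular, it is bounded on $[a,b]$, and $g(b)<0$.

**Notation 2.1.** In all proofs we take $s^*=0$, which amounts to replacing $X$ by $X+s^*$. By convexity, $k(s)=-g(s)/s$ is nonincreasing on $[a,b]\setminus\{0\}$, and $k(b)>0$. We set
$$\beta=k(0+)\in(0,\infty),\qquad r(s)=g(s)+\beta s.$$
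The function $r$ is convex and nonnegative, with $r(0)=0$. If $g$ is differentiable at $0$, then $\beta=-g'(0)$ and $r(s)=o(|s|)$. The letter $C$ denotes finite, nonrandom constants that do not depend on $n$.

## 3. Stochastic Approximation Algorithms

### 3.1. The Robbins-Monro Algorithm

**3.1.1. The Algorithm.** Let $U,U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Let $(s,u)\mapsto\hat Y_s(u)$ be measurable, with $E[\hat Y_s(U)]=g(s)$ for $s\in[a,b]$, and write $\sigma^2(s)=\operatorname{var}\hat Y_s(U)$. This includes the importance-sampling estimators of Dunkel and Weber.¹

Fix $c>0$, $\gamma\in(\frac12,1]$, and $s_1\in[a,b]$. With $\Pi$ the projection onto $[a,b]$, the iterates are
$$s_{n+1}=\Pi(s_n+\alpha_nY_n),\qquad \alpha_n=cn^{-\gamma},\qquad Y_n=\hat Y_{s_n}(U_n).\tag{1}$$
Given $\mathcal F_n=\sigma(U_j\colon j<n)$, the noise $\xi_n=Y_n-g(s_n)$ has mean $0$ and variance $\sigma^2(s_n)$.

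We use the following form of a lemma of Chung (1954).

**Lemma 3.1.** *Let $\mu>0$ and $A\ge0$. If real numbers $u_n$ satisfy $u_{n+1}\le(1-\mu\alpha_n)u_n+(A+o(1))\alpha_n$ for large $n$, then $\limsup u_n\le A/\mu$.*

*Proof.* For $L>A/\mu$ and large $n$, we have $u_{n+1}-L\le(1-\mu\alpha_n)(u_n-L)$ and $0<\mu\alpha_n<1$. Iterate, and use $\sum\alpha_n=\infty$. □

**3.1.2. Consistency.** The following is Assumption 3.7 of Dunkel and Weber.

**Assumption 3.2.** *The function $g$ is finite on $[a,b]$, and $\sup_{s\in[a,b]}\sigma^2(s)<\infty$.*

It implies $E[Y_n^2\mid\mathcal F_n]\le C$. The next lemma is the central estimate.

**Lemma 3.3.** *Suppose that Assumption 3.2 holds and $s^*=0$. For every $\theta\in(0,\beta)$, there is a $K>0$ such that $V(s)=s^2e^{Ks^2}$ satisfies, for all $n$,*
$$E[V(s_{n+1})\mid\mathcal F_n]\le(1-2\theta\alpha_n)V(s_n)+C\alpha_n^2.\tag{2}$$

*Proof.* Choose $\delta\in(0,b)$ with $k(\delta)\ge\theta$, and then $K$ with $K\delta^2k(b)\ge\theta$. Since $k$ is nonincreasing, $(1+Ks^2)k(s)\ge\theta$ both for $s\le\delta$ and for $s>\delta$. Hence
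$$V'(s)g(s)=-2(1+Ks^2)k(s)V(s)\le-2\theta V(s)$$
on $[a,b]\setminus\{0\}$. At $0$, both $V'g$ and $V$ vanish.

Outside $[a,b]$, redefine $V$ to follow its tangents at $a$ and $b$. Then $V'$ is Lipschitz on $\mathbb R$, and $V\circ\Pi\le V$ because $V'(a)<0<V'(b)$. Therefore
$$V(s_{n+1})\le V(s_n+\alpha_nY_n)\le V(s_n)+\alpha_nV'(s_n)Y_n+C\alpha_n^2Y_n^2.$$
Taking conditional expectations gives (2). □

**Theorem 3.4.** *Under Assumption 3.2, $s_n\to s^*$ almost surely.*

*Proof.* By (2), $W_n=V(s_n)+C\sum_{j\ge n}\alpha_j^2$ is a nonnegative supermartingale, so it converges almost surely. By (2) and Lemma 3.1, $E[W_n]\to0$, so the limit is $0$ by Fatou's lemma. Finally, $s_n^2\le W_n$. □

The supermartingale step is the standard one; cf. Robbins and Siegmund (1971).

**3.1.3. Asymptotic Normality.** We now add conditions at the root.

**Assumption 3.5.**

(1) *$g$ is differentiable at $s^*$.*

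(2) *$\sigma^2(\cdot)$ is continuous at $s^*$.*

(3) *If $\gamma=1$, then $c>(-2g'(s^*))^{-1}$.*

(4) *There are $p,\rho>0$ with $\sup_{|s-s^*|<\rho}E|\hat Y_s(U)-g(s)|^{2+p}<\infty$.*

**Theorem 3.6.** *Under Assumptions 3.2 and 3.5, $n^{\gamma/2}(s_n-s^*)$ converges in distribution to*
$$\mathcal N\Big(0,\frac{-c^2\sigma^2(s^*)}{2cg'(s^*)+1}\Big)\quad\text{if }\gamma=1,\qquad\quad \mathcal N\Big(0,\frac{-c\,\sigma^2(s^*)}{2g'(s^*)}\Big)\quad\text{if }\gamma\in(\tfrac12,1).$$

*Proof.* Write $\sigma_*^2=\sigma^2(0)$. Put $\nu=1/(2c)$ if $\gamma=1$, and $\nu=0$ otherwise. Then $\kappa:=\beta-\nu>0$ by Assumption 3.5(3), and
$$q_n:=\sqrt{\alpha_n/\alpha_{n+1}}=(1+1/n)^{\gamma/2}=1+\nu\alpha_n+o(\alpha_n).$$
Both variances in the theorem equal $c\sigma_*^2/(2\kappa)$. We must therefore show that $Z_n=s_n/\sqrt{\alpha_n}$ converges in distribution to $\mathcal N(0,\sigma_*^2/(2\kappa))$.

*Step 1: The mean square error.* Apply Lemma 3.3 with $\theta\in(\nu,\beta)$, and set $u_n=E[V(s_n)]/\alpha_n$. For large $n$,
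$$u_{n+1}\le q_n^2\big[(1-2\theta\alpha_n)u_n+C\alpha_n\big]\le\big(1-(\theta-\nu)\alpha_n\big)u_n+2C\alpha_n.$$
By Lemma 3.1, $(u_n)$ is bounded. Thus
$$E[s_n^2]\le C\alpha_n.\tag{3}$$

*Step 2: Linearization.* Let $\alpha_n\pi_n$ be the correction made by the projection in (1), so that
$$s_{n+1}=(1-\beta\alpha_n)s_n+\alpha_n\big(\xi_n+r(s_n)+\pi_n\big).\tag{4}$$
Put $d=\frac12\min(-a,b)$. We have $|\pi_n|\le|Y_n|$, and $\pi_n=0$ unless $|s_n|>d$ or $\alpha_n|Y_n|>d$. Conditioning on $\mathcal F_n$ and using (3), we get
$$E|\pi_n|\le E\Big[|Y_n|\Big(\frac{s_n^2}{d^2}+\frac{\alpha_n|Y_n|}{d}\Big)\Big]\le C\alpha_n.\tag{5}$$
For each $\varepsilon>0$, there is a $C_\varepsilon$ with $0\le r(s)\le\varepsilon|s|+C_\varepsilon s^2$ on $[a,b]$. So (3) also gives $E[r(s_n)]=o(\sqrt{\alpha_n})$.

Now multiply (4) by $1/\sqrt{\alpha_{n+1}}=q_n/\sqrt{\alpha_n}$. We have $q_n(1-\beta\alpha_n)=1-\kappa\alpha_n+o(\alpha_n)$ and $q_n-1=O(\alpha_n)$, while $E|Z_n|$ and $E|\xi_n|$ are bounded. Hence
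$$Z_{n+1}=(1-\kappa\alpha_n)Z_n+\sqrt{\alpha_n}\,\xi_n+R_n,\qquad E|R_n|=o(\alpha_n).\tag{6}$$

*Step 3: One noise term.* We may assume $p\le1$. For real $y$, Taylor's formula gives $|e^{iy}-1-iy+y^2/2|\le\min(y^2,|y|^{2+p})$. Use the first bound if $|s_n|\ge\rho$, and the second otherwise. For $|w|\le1$, this yields
$$\Big|E[e^{iw\xi_n}\mid\mathcal F_n]-1+\tfrac12\sigma^2(s_n)w^2\Big|\le Cw^2\big(\mathbf 1_{\{|s_n|\ge\rho\}}+|w|^p\big).$$
Also, $e^{-\sigma_*^2w^2/2}=1-\frac12\sigma_*^2w^2+O(w^4)$. Thus, for every real $\mathcal F_n$-measurable $H$ and $|w|\le1$,
$$\Big|E[e^{i(H+w\xi_n)}]-e^{-\sigma_*^2w^2/2}E[e^{iH}]\Big|\le w^2(\varepsilon_n+C|w|^p),\tag{7}$$
where $\varepsilon_n=E|\sigma^2(s_n)-\sigma_*^2|+C\,P(|s_n|\ge\rho)$. Since $\sigma^2(\cdot)$ is bounded and is continuous at $0$, (3) implies $\varepsilon_n\to0$.

*Step 4: Contraction.* Let $\varphi_n(z)=E[e^{izZ_n}]$ and $\varphi(z)=e^{-\sigma_*^2z^2/(4\kappa)}$, and fix $T>0$. Dropping $R_n$ from (6) changes $\varphi_{n+1}(z)$ by at most $|z|E|R_n|$. So (7), with $w=z\sqrt{\alpha_n}$ and $H=(1-\kappa\alpha_n)zZ_n$, gives
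$$\varphi_{n+1}(z)=e^{-\sigma_*^2\alpha_nz^2/2}\,\varphi_n\big((1-\kappa\alpha_n)z\big)+|z|\,o(\alpha_n),$$
uniformly in $|z|\le T$. The same relation holds with $\varphi$ in place of both $\varphi_{n+1}$ and $\varphi_n$, because
$$e^{-\sigma_*^2\alpha_nz^2/2}\,\varphi\big((1-\kappa\alpha_n)z\big)=\varphi(z)\,e^{-\kappa\sigma_*^2\alpha_n^2z^2/4}.$$
Set
$$D_n=\sup_{0<|z|\le T}\frac{|\varphi_n(z)-\varphi(z)|}{|z|},$$
which is finite because $E|Z_n|<\infty$. Subtracting the two relations and dividing by $|z|$, we find for large $n$ that
$$D_{n+1}\le(1-\kappa\alpha_n)D_n+o(\alpha_n).$$
Lemma 3.1 gives $D_n\to0$. As $T$ was arbitrary, $\varphi_n\to\varphi$ pointwise. □

**Remark 3.7.** (1) Theorems 3.4 and 3.6 contain Theorems 3.8 and 3.13 of Dunkel and Weber. Their Assumption 3.11 asks in addition for a continuous derivative of $g$, a uniform integrability condition, and the lower bound on $c$ when $\gamma<1$.

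(2) The factor $e^{Ks^2}$ is what yields the full range of $c$ when $\gamma=1$. With $V(s)=s^2$, the same computation gives (2) only for $\theta\le k(b)$, and Step 1 would need $c>1/(2k(b))$. For the exponential loss function, $k(b)\to0$ as $b\to\infty$, whereas $\beta$ does not depend on $b$.

(3) The proof of Theorem 3.6 uses neither Theorem 3.4 nor $\sum\alpha_n^2<\infty$. The second limit therefore holds for every $\gamma\in(0,1)$.

### 3.2. Polyak-Ruppert Averaging

Averaging of the iterates is due to Ruppert (1988) and Polyak (1990). For $t>0$, Dunkel and Weber consider
$$\bar s_n=\frac1{tn}\sum_{j=n}^{m}s_j,\qquad m=\lfloor(t+1)n\rfloor.$$
A remainder $r(s)=O(|s|^\eta)$ with $\eta\gamma>1$ is a classical sufficient condition for the asymptotic normality of averages; see Polyak and Juditsky (1992). The summation by parts below is also classical. For SR, the remainder has a fixed sign, and this lets us prove a converse.

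**Theorem 3.8.** *Let $\gamma\in(\frac12,1)$ and $t>0$, and suppose that Assumptions 3.2 and 3.5 hold.² If*
$$g(s)-g'(s^*)(s-s^*)=o(|s-s^*|^{1/\gamma})\qquad\text{as }s\to s^*,\tag{8}$$
*then, in distribution,*
$$\sqrt{tn}\,(\bar s_n-s^*)\to\mathcal N\Big(0,\frac{\sigma^2(s^*)}{g'(s^*)^2}\Big).\tag{9}$$
*Conversely, if $\sigma^2(s^*)>0$, then (9) implies (8).*

*Proof.* The number $N=m-n+1$ of terms lies in $(tn,tn+1]$. Normalizing to $s^*=0$ thus changes the left side of (9) by only $O(n^{-1/2})$. Divide (4), at index $j$, by $\alpha_j$ and sum over $n\le j\le m$. This gives
$$\beta\sqrt{tn}\,\bar s_n=M_n+B_n+\Delta_n,$$
where
$$M_n=\frac{\sum_j\xi_j}{\sqrt{tn}},\qquad B_n=\frac{\sum_jr(s_j)}{\sqrt{tn}}\ge0,\qquad \Delta_n=\frac1{\sqrt{tn}}\sum_j\Big(\pi_j+\frac{s_j-s_{j+1}}{\alpha_j}\Big).$$
In the identity
$$\sum_{j=n}^m\frac{s_j-s_{j+1}}{\alpha_j}=\frac{s_n}{\alpha_n}-\frac{s_{m+1}}{\alpha_m}+\sum_{j=n+1}^m\Big(\frac1{\alpha_j}-\frac1{\alpha_{j-1}}\Big)s_j,$$
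the absolute values of the coefficients on the right add up to $2/\alpha_m$. By (3) and (5),
$$E|\Delta_n|=O\big(n^{(\gamma-1)/2}+n^{1/2-\gamma}\big)\to0.$$
Next, apply (7) successively at the indices $m,m-1,\dots,n$, with $w=z/\sqrt{tn}$. We obtain
$$\big|E[e^{izM_n}]-e^{-N\sigma_*^2w^2/2}\big|\le Nw^2\Big(\sup_{j\ge n}\varepsilon_j+C|w|^p\Big)\to0.$$
Since $Nw^2\to z^2$, $M_n$ converges in distribution to $\mathcal N(0,\sigma_*^2)$.

*Sufficiency.* Under (8), for each $\varepsilon>0$ we have $r(s)\le\varepsilon|s|^{1/\gamma}+C_\varepsilon s^2$ on $[a,b]$. By (3) and Jensen's inequality, $E|s_j|^{1/\gamma}\le Cj^{-1/2}$. Hence $E[r(s_j)]=o(j^{-1/2})$ and $E[B_n]\to0$, which proves (9).

*Necessity.* Under (9), $M_n+B_n$ and $M_n$ have the same limit law, so
$$E[\arctan(M_n+B_n)-\arctan M_n]\to0.$$
The integrand is nonnegative. For any $L,\varepsilon>0$, it is bounded away from $0$ on $\{|M_n|\le L,\ B_n\ge\varepsilon\}$. Since $(M_n)$ is tight, $B_n\to0$ in probability.

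Fix a sign and put $y_n=\pm\sqrt{\alpha_n}$. Let $f_n$ be the fraction of the indices $j\in[n,m]$ with $s_j/y_n\ge1$. This inequality holds whenever $\pm Z_j\ge1+t$. As $\sigma_*^2>0$, Theorem 3.6 provides a $\tau>0$ with $E[f_n]\ge2\tau$ for large $n$. Since $f_n\le1$, it follows that $P(f_n\ge\tau)\ge\tau$.

The function $r$ is nondecreasing in $|s|$ on each side of $0$, so $B_n\ge\sqrt{tn}\,f_n\,r(y_n)$. Therefore $\sqrt n\,r(y_n)\to0$. For $s$ between $y_{n+1}$ and $y_n$,
$$\frac{r(s)}{|s|^{1/\gamma}}\le\frac{r(y_n)}{|y_{n+1}|^{1/\gamma}}\le C\sqrt n\,r(y_n)\to0.$$
Taking both signs gives (8). □

**Remark 3.9.** Condition (8) holds for all $\gamma\in(\frac12,1)$ if $g'$ is Lipschitz near $s^*$. For bounded $X$, it holds for exponential loss functions and for $l(x)=\eta^{-1}(x^+)^\eta$ with $\eta>1/\gamma$. In particular, it holds in the credit portfolio study of Dunkel and Weber, where $\eta=2$.

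## 4. Case Study: A Position with Two Outcomes

Theorem 3.16 of Dunkel and Weber asserts (9) without condition (8).³ In the absence of importance sampling, its hypotheses are that $\gamma\in(\frac12,1)$, $X$ is bounded, $l$ is continuously differentiable, and $c>(-2g'(s^*))^{-1}$. These do not suffice.

Fix $\gamma\in(\frac12,1)$ and $1<\eta\le1/\gamma$. Let $X$ take the values $0$ and $-1$ with probability $\frac12$ each, and choose
$$l(x)=\eta^{-1}(x^+)^\eta,\qquad\lambda=\frac1{2\eta},\qquad[a,b]=[-1,1],\qquad c=2.$$
Let $\hat Y_s(U)$ have the law of $l(-X-s)-\lambda$. On $[-1,1]$,
$$g(s)=\frac{((-s)^+)^\eta+(1-s)^\eta-1}{2\eta}.$$
Thus $s^*=0$, $g'(0)=-\frac12$, and $\sigma^2(0)=1/(4\eta^2)>0$. The hypotheses just listed hold, as do Assumptions 3.2 and 3.5.

However, $(1-s)^\eta\ge1-\eta s$, so $r(s)\ge|s|^\eta/(2\eta)$ for $s<0$. Condition (8) fails, and by Theorem 3.8 so does (9). The unaveraged iterates remain asymptotically normal by Theorem 3.6.

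## 5. Concluding Remarks

Under Assumptions 3.2 and 3.5, the consistency and asymptotic normality of the Robbins-Monro estimator of SR follow from the drift inequality (2) and one contraction estimate. The brevity of the proof depends on the compact search interval, on which the exponential factor in $V$ requires no additional moments of the noise. We do not claim to replace the general theorems cited in §1, which also cover unbounded domains and higher dimensions. For the averaged estimator with positive variance at the root, the usual normal limit requires $\gamma$ to be matched to the smoothness of $g$ as in (8).

## Endnotes

1. There, $\hat Y_s(U)$ has the law of $(l(-X-s)-\lambda)/h_s(X+s)$ under the probability measure with positive density $h_s(X+s)$.

2. For averaging, Dunkel and Weber assume that $X$ is bounded, $l$ is continuously differentiable, and the functions $h_s$ are continuous and uniformly bounded away from zero on compact sets. Then $\hat Y_s(U)$ is uniformly bounded, $g$ is continuously differentiable, and $\sigma^2(s)=E[(l(-X-s)-\lambda)^2/h_s(X+s)]-g(s)^2$. Assumptions 3.2 and 3.5 follow by dominated convergence, provided that continuity of $h_s(x)$ is understood jointly in $(s,x)$. Some continuity in $s$ is also needed for their Proposition 3.12.

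3. Their formulation is that, for each $\epsilon>0$, (9) holds for some process that coincides with $(\bar s_n)$ with probability at least $1-\epsilon$. The distribution functions of the two normalized processes differ by at most $\epsilon$, so this is equivalent to (9).
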